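\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\m}{\mathbf{m}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\llbracket #1\rrbracket}
\newcommand{\mot}{M_{\rm ot}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Free Lunch for Prescribed Performance Measures\\ under the Universal Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Black-box optimisers are compared by means of a performance measure. Under the universal distribution, a free lunch is known to exist for some measure, and in particular for optimisation time. We prove that it exists for every measure in three large classes. If evaluations are scored as successes or failures and the search space is large, it is enough that the measure depends on the order of the second half of the search, or that it is monotone or budgeted and depends on the order beyond the first evaluation. The first result is a case of a theorem about arbitrary measures. In the monotone case we also determine the size of the free lunch up to constant factors.
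\end{abstract}

\section{Introduction}

In finite black-box optimisation, an unknown function $f\colon X\to Y$ between finite sets is evaluated one point at a time in the hope of finding large values. What counts as doing well depends on the application. A laboratory that screens alloys may want one usable alloy quickly, or as many as its budget allows, or the best that it can find by a deadline. Each aim gives a different performance measure, and the measure is fixed before any algorithm is chosen.

The No Free Lunch (NFL) theorems say that all algorithms tie under every measure when $f$ is uniformly distributed \cite{WM97}, and more generally when its distribution is invariant under permutations of $X$ \cite{SVW01,IT04}. The converse is much weaker. As Marshall and Hinton \cite{MH09} stress, a lack of invariance only guarantees that \emph{some} measure separates two algorithms. Under a prescribed measure they may still all tie \cite{GO05}.

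A prominent alternative to the uniform distribution is Solomonoff's universal distribution $\m$, which favours functions with short programs \cite{LV08}. Streeter \cite{Str03} showed that NFL fails for it under technical conditions. Everitt, Lattimore and Hutter \cite{ELH14} proved that on every sufficiently large search space there is a free lunch under some measure, and also under optimisation time. They further showed that the expected optimisation time remains linear in $|X|$. The corresponding questions for learning are treated in \cite{LH11,GFRW23,EHS26}. We know of no earlier result that gives a free lunch for $\m$ throughout a general class of optimisation measures.

We strengthen both free lunch theorems of \cite{ELH14} (Section~\ref{sec:ufl}). The results are easiest to state for \emph{success measures}, which record only whether each value reaches a threshold. Once $|X|$ exceeds a constant that depends on the reference machine alone, there is a free lunch under
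\begin{itemize}
\item every success measure that depends on the order of the second half of the search;
\item every success measure that never penalises earlier successes, unless it is determined by the first evaluation and the total number of successes;
\item every success measure that uses fewer than $|X|$ evaluations, unless it is determined by the first one.
\end{itemize}
The measures need not be computable. The first statement comes from a theorem about arbitrary measures. For the second we prove matching upper and lower bounds on the size of the free lunch. We then show that the exception for the first evaluation is needed and that, for the coin-flip form of $\m$, the fraction one half is optimal (Section~\ref{sec:limits}).

\section{Preliminaries}

We use the setting of \cite{ELH14}. A \emph{problem context} consists of two finite sets $X,Y$ of binary strings, each containing $0$ and $1$. Strings are ordered by length and then lexicographically. Throughout, $n=|X|$ and $X=\{x_1<\dots<x_n\}$. For a sequence $S$ of points, $f(S)$ is the sequence of their values. We write $\ind{\cdot}$ for the indicator of a statement, $R[i]$ for the $i$th entry of a sequence, and $y^i$ for $i$ copies of $y$.

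An \emph{optimiser} $a$ selects the next unvisited point as a function of the context and of the points and values seen so far. The values that it sees on $f$ form the \emph{result vector} $R(a,f)\in Y^n$. A \emph{performance measure} on the context is a function $M\colon Y^n\to\mathbb R$, and low values are good. Adding a constant to $M$ affects none of our results, so negative values are harmless. For a distribution $P$ on $Y^X$, put
\[
M^P(a)=\sum_{f\in Y^X}P(f)\,M(R(a,f)).
\]
A \emph{randomised optimiser} is a mixture of optimisers, and its performance is the corresponding average. \emph{Random search} always selects a uniformly random unvisited point.

The \emph{histogram} of $f$ is $h_f(y)=|f^{-1}(y)|$, and histograms of sequences are defined in the same way. The \emph{base class} $B_h$ consists of the functions with histogram $h$. It contains exactly one \emph{sorted} function $f_h$, meaning that $f_h(x_1)\ge\dots\ge f_h(x_n)$.

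\section{The universal distribution}

Fix a universal prefix machine $U$, the \emph{reference machine}. Let $\ell(p)$ be the length of a program $p$, and let $K(z|s)$ be the least $\ell(p)$ with $U(p|s)=z$. A function is encoded by its list of values.

\begin{definition}[Universal distribution]
On a context $X,Y$, the \emph{universal distribution} $\m$ is obtained by normalising over $Y^X$ one of the weights
\[
2^{-K(f|X,Y)}\qquad\text{or}\qquad \mu(f)=\sum_p2^{-\ell(p)}\ind{U(p|X,Y)=f}.
\]
We call these the \emph{complexity form} and the \emph{coin-flip form}.
\end{definition}

The complexity form is the definition in \cite{ELH14}, where the coin-flip form is given as an alternative. Our results hold for both unless we say otherwise. In both forms every function has positive probability, and a function computed from $X,Y$ by a fixed program has probability bounded below by a positive constant.

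We need the conditional coding theorem \cite[Section~4.3]{LV08}: for each prefix machine $W$ there is a constant $C\geq1$ such that
\begin{equation}\label{eq:coding}
\sum_p2^{-\ell(p)}\ind{W(p|s)=z}\le C\,2^{-K(z|s)}\qquad\text{for all }z,s.
\end{equation}
The free lunch in \cite{ELH14} comes from comparing a simple and a complex member of one base class. We use a version of this idea that applies to all base classes at once, even those with complex histograms.

\begin{definition}[Peaked distribution]
Let $0<\gamma\le1$. A distribution $P$ is \emph{$\gamma$-peaked} if $P(f_h)\ge\gamma P(B_h)$ for every histogram $h$.
\end{definition}

\begin{lemma}\label{le:peak}
There is a $\gamma>0$, depending only on the reference machine, such that $\m$ is $\gamma$-peaked on every context.
\end{lemma}
\begin{proof}
Let $W$ run $U$ and, when the output encodes a function $X\to Y$, sort its values. By \eqref{eq:coding}, $\mu(B_h)\le C\,2^{-K(f_h|X,Y)}$. Since $2^{-K(f|X,Y)}\le\mu(f)$ for all $f$, both forms are $1/C$-peaked.
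\end{proof}

Mixtures of $\gamma$-peaked distributions are $\gamma$-peaked. The property is also preserved if each base class is multiplied by a non-negative weight and the result is normalised.

\section{No Free Lunch}

\begin{definition}[Size of the free lunch]
The \emph{gap} of $P$ under $M$ is
\[
G(P,M)=\max_aM^P(a)-\min_aM^P(a).
\]
\emph{NFL holds} for $P$ and $M$ if the gap is zero. Otherwise there is a \emph{free lunch}.
\end{definition}

Allowing randomised optimisers does not change the gap. Random search is a mixture that gives every optimiser positive weight, so a free lunch always means that some optimiser strictly beats random search.

Igel and Toussaint \cite{IT04} proved that NFL holds for all measures if and only if $P$ is constant on each base class. For a single measure we use the following test. Given a sequence $w$ of values, let $M_h(w)$ be the mean of $M$ over the vectors that have histogram $h$ and begin with $w$, if there are any. This is the expected cost, on a function in $B_h$, of an optimiser that has seen $w$ and continues by random search.

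\begin{lemma}[One-step test]\label{le:test}
Let $S$ be a sequence of distinct points of the same length as $w$, and let $x,x'$ be distinct points outside $S$. Then
\[
\Bigl|\sum_{f:\,f(S)=w}P(f)\bigl(M_{h_f}(w\,f(x))-M_{h_f}(w\,f(x'))\bigr)\Bigr|\le G(P,M).
\]
\end{lemma}
\begin{proof}
Let two optimisers begin by probing $S$. If they see $w$, one probes $x$ next and the other $x'$. All other probes are made by random search. The sum is the difference between their performances.
\end{proof}

\section{Performance measures}\label{sec:measures}

Fix a threshold $\theta\in Y$ with $\theta>\min Y$, and call the values $y\ge\theta$ \emph{successes}. Let $f^\theta$ and $R^\theta$ be obtained by replacing successes with $1$ and all other values with $0$.

\begin{definition}[Success measures]
A \emph{success measure} has the form $M(R)=\Phi(R^\theta)$ with $\Phi\colon\{0,1\}^n\to\mathbb R$. It is \emph{monotone} if exchanging a $0$ with a later $1$ never increases $\Phi$. It is \emph{budgeted} if $\Phi$ does not depend on the last entry.
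\end{definition}

The \emph{optimisation time} $\mot(R)$ is the position of the first occurrence of $\max Y$ in $R$, taken to be $n$ if there is none. It is a monotone success measure. So are the time to the $k$th success, the number of failures among the first $k$ evaluations, and every discounted count of failures.

Lower bounds for success measures reduce to binary functions. Let $P^\theta$ be the distribution of $f^\theta$. An optimiser may ignore everything except success and failure, so
\begin{equation}\label{eq:reduce}
G(P,M)\ge G(P^\theta,\Phi).
\end{equation}
Thresholding maps each base class into a base class, and sorted functions to sorted functions. Hence $P^\theta$ is $\gamma$-peaked whenever $P$ is. We identify a binary histogram with its number $j$ of ones, and write $B_j$, $f_j$, $\Phi_j(w)$ and $p_j=P^\theta(B_j)$.

The roles of $0$ and $1$ can be exchanged by replacing each binary $f$ with $x_i\mapsto1-f(x_{n+1-i})$ and replacing $\Phi(R)$ with $-\Phi(1-R)$. This \emph{duality} preserves the gap and the properties of being peaked, monotone and budgeted.

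\begin{lemma}\label{le:mono}
If $\Phi$ is monotone, then each of the following inequalities holds whenever its two sides are defined:
\[
\Phi_j(w1)\le\Phi_j(w)\le\Phi_j(w0),\qquad
\Phi_j(w1^i0)\le\Phi_j(w0),\qquad
\Phi_j(w0^i1)\ge\Phi_j(w1).
\]
\end{lemma}
\begin{proof}
Take a uniformly random vector with $j$ ones that begins with $w0$, and exchange that $0$ with a uniformly random later $1$. The result is uniform among the vectors with $j$ ones that begin with $w1$. Thus $\Phi_j(w1)\le\Phi_j(w0)$ when both are defined. The first claim follows, as $\Phi_j(w)$ is a weighted mean of those that are defined. Monotonicity and the first claim give $\Phi_j(w1^i0)\le\Phi_j(w01^i)\le\Phi_j(w0)$. The last claim is dual.
\end{proof}

\section{Universal Free Lunch}\label{sec:ufl}

In this section $P$ is any $\gamma$-peaked distribution that gives every base class positive probability. By Lemma~\ref{le:peak}, \emph{every result applies to $\m$, with $\gamma$ depending on the reference machine only}.

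\subsection{Free lunch under arbitrary performance measures}

The first theorem needs only two result vectors on which the measure differs. The measure may do anything on the remaining vectors.

\begin{theorem}[Universal free lunch for a prescribed measure]\label{th:main}
Let $k$ be an integer with $1/\gamma\le k<n$, and let $M$ be any performance measure. Suppose that $M(R)\ne M(R')$, where $R'$ is obtained by rearranging the last $k+1$ entries of $R$, and that any two distinct values of $Y$ together occur more than $2k$ times in $R$. Then there is a free lunch for $P$ under $M$.
\end{theorem}

The difficulty is that contributions from different base classes may cancel in Lemma~\ref{le:test}. We isolate one base class by a signed sum of tests. The sum is the column antisymmetriser from the theory of Young tableaux \cite{Jam78}, whose two-valued case is also familiar in design theory \cite{GJ73}.

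\begin{proof}
Assume that NFL holds.

\emph{Step 1: choosing a histogram.}
Let $w_0$ be the common prefix of $R$ and $R'$ of length $n-k-1$, and let $h_R$ be their histogram. There is a sequence $w$ of length at most $n-2$, beginning with $w_0$, for which $M_{h_R}(wy)$ depends on $y$. Otherwise appending a value would never change the mean, and we would have $M(R)=M_{h_R}(w_0)=M(R')$. Fix such a $w$ and write its length as $n-d-1$, so that $1\le d\le k$.

Call a histogram $h$ \emph{active} if there are $y_0,y_1$ for which $M_h(wy_0)$ and $M_h(wy_1)$ are defined and different. Call it \emph{rich} if $h(y)+h(y')>2k$ for all $y\ne y'$. The histogram $h_R$ has both properties. Among the active, rich histograms choose one, $h$, that maximises $\min_yh(y)$. Fix $y_0,y_1$ as above, and let $y_*$ be a least frequent value of $h$. Richness gives $h(y)>k$ for all $y\ne y_*$.

\emph{Step 2: an identity inside $B_h$.}
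For each $y\in Y$, choose a sequence of $\min(h(y),d)$ distinct points of $f_h^{-1}(y)$. For $1\le i\le d$, let the \emph{column} $C_i$ consist of the $i$th points of these sequences. If $i\le h(y_*)$, then $f_h$ takes every value exactly once on $C_i$. On the other columns, which we call \emph{short}, it takes every value except $y_*$ exactly once. Let $H$ be the group of permutations of $X$ that map each column to itself and fix all other points. We claim that, for every choice of the sequences,
\begin{equation}\label{eq:identity}
\sum_{\pi\in H}\sgn(\pi)\,P(f_h\circ\pi)=0.
\end{equation}

Removing the values in $w$ from $h$ leaves a multiset of $d+1$ values. Split it into the pair $\{y_0,y_1\}$ and $d-1$ singletons. Number these $d$ parts so that the ones containing $y_*$ come first. There are at most $h(y_*)$ such parts, so every value in the $i$th part is taken by $f_h$ on $C_i$. Mark the points of $C_i$ that carry these values. Let $x,x'$ be the points marked for the pair, with $f_h(x)=y_0$ and $f_h(x')=y_1$. The unmarked points of $X$ can be listed as a sequence $S$ with $f_h(S)=w$. Define
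\[
\psi(f)=\begin{cases}M_{h_f}(w\,f(x))-M_{h_f}(w\,f(x'))&\text{if }f(S)=w,\\0&\text{otherwise,}\end{cases}
\qquad
\Psi(f)=\sum_{\pi\in H}\sgn(\pi)\,\psi(f\circ\pi).
\]
Lemma~\ref{le:test}, applied to $\pi(S),\pi(x),\pi(x')$ for each $\pi$, gives $\sum_fP(f)\Psi(f)=0$. Also $\Psi(f\circ\pi)=\sgn(\pi)\Psi(f)$ for $\pi\in H$.

We show that $\Psi$ vanishes outside the orbit $f_h\circ H$. Suppose that $\Psi(f)\ne0$. Then $f$ is injective on each column, since otherwise a transposition in $H$ would fix it. After replacing $f$ with another member of its orbit, we may assume that $\psi(f)\ne0$. Then $h_f$ is active, and $f$ agrees with $f_h$ on $S$ and hence outside the columns. On a column that is not short, $f$ takes every value. On a short column it omits exactly one.

Let $e$ be the number of short columns on which the omitted value is not $y_*$, and suppose that $e\ge1$. There are $d-h(y_*)$ short columns, so
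\[
h_f(y_*)=h(y_*)+e\le d\le k,\qquad h_f(y)\ge h(y)-e\quad(y\ne y_*).
\]
For $y\ne y_*$ it follows that $h_f(y)+h_f(y_*)>2k$, and hence that $h_f(y)>k$. So $h_f$ is rich as well as active, and its least entry exceeds $h(y_*)$. This contradicts the choice of $h$. Therefore $e=0$, the functions $f$ and $f_h$ take the same values on every column, and $f\in f_h\circ H$.

Since $f_h$ is injective on each column, the functions $f_h\circ\pi$ are distinct, and $f_h\circ\pi$ agrees with $f_h$ on $S$ only if $\pi$ fixes $S$ pointwise. The only such $\pi\in H$ are the identity and the transposition of $x$ and $x'$. Thus $\Psi(f_h)=2(M_h(wy_0)-M_h(wy_1))\ne0$. Dividing $\sum_fP(f)\Psi(f)=0$ by this number gives \eqref{eq:identity}.

\emph{Step 3: averaging over the columns.}
By \eqref{eq:identity},
\begin{equation}\label{eq:orbit}
P(f_h)\le\sum_{f\in B_h\setminus\{f_h\}}P(f)\ind{f\in f_h\circ H}.
\end{equation}
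Choose the sequences of Step 2 uniformly and independently, and fix $f\in B_h\setminus\{f_h\}$. As $f$ and $f_h$ have the same histogram, there is a $y\ne y_*$ for which $A=\{z\in X:f_h(z)=y\ne f(z)\}$ is non-empty. Condition on the sequences for all values other than $y$. Let $I$ be the set of indices $i$ for which $f$ takes the value $y$ at one of the points already placed in $C_i$.

If $f\in f_h\circ H$, then $f$ takes the value $y$ exactly once on each column and agrees with $f_h$ elsewhere. So $A$ must be exactly the set of points at the positions $I$ in the sequence for $y$. This is impossible unless $|I|=|A|$. In that case $1\le|I|\le d<h(y)$, and the probability is
\[
\binom{h(y)}{|I|}^{-1}\le\frac1{h(y)}\le\frac1{k+1}.
\]
Taking expectations in \eqref{eq:orbit} gives $P(f_h)\le P(B_h)/(k+1)<\gamma P(B_h)$, a contradiction.
\end{proof}

For success measures the condition on the frequencies disappears.

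\begin{corollary}\label{co:half}
Let $n\ge2/\gamma+2$, and let $Y$ be any range. There is a free lunch for $P$ under every success measure whose value can be changed by rearranging the last $\lceil n/2\rceil$ entries of a result vector.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:main} to $P^\theta$ and $\Phi$ with $k=\lceil n/2\rceil-1$. The two values together occur $n>2k$ times. Then use \eqref{eq:reduce}.
\end{proof}

Optimisation time is such a measure, so the corollary contains both free lunch theorems of \cite{ELH14} (Theorems 15 and 16 there).

\subsection{Free lunch under budgeted measures}

A practical search stops long before it has covered half of $X$. We now show that two evaluations already produce a free lunch. The first part of the next proof is the usual second-moment calculation for exchangeable variables.

\begin{lemma}[Two probes]\label{le:two}
Let $n\ge200/\gamma^3+3$. Let $Q$ be a $\gamma$-peaked distribution on $\{0,1\}^X$ that is supported on $B_2\cup\dots\cup B_{n-1}$. Then there are distinct points $s,x,x'$ with
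\[
\bigl|\E_Q[f(s)(f(x)-f(x'))]\bigr|>\gamma^3/200.
\]
\end{lemma}
\begin{proof}
Put $\varepsilon=\gamma^3/200$, so that $1/(n-3)\le\varepsilon$, and suppose that all these expectations are at most $\varepsilon$ in absolute value. Let $z\in\{0,1\}$ be a most frequent value of $f$, and let $\rho$ be the fraction of points where $f\ne z$.

We first show that $\rho$ is small on average. Let $t=\lfloor n/2\rfloor$, and let $\alpha$ and $\beta$ be the means of $f$ on the first $t$ and the last $t$ points. Draw distinct $s,x$ uniformly from the first $t$ points and, independently, distinct $s',x'$ from the last $t$. For fixed $f$, the mean of $(f(s)-f(s'))(f(x)-f(x'))$ is
\[
(\alpha-\beta)^2-\frac{\alpha(1-\alpha)+\beta(1-\beta)}{t-1}\ge(\alpha-\beta)^2-\frac1{n-3}.
\]
For fixed points, its $Q$-expectation is at most $2\varepsilon$. Hence $\E_Q(\alpha-\beta)^2\le3\varepsilon$. A sorted function has $\alpha-\beta=n\rho/t\ge2\rho$, and $\rho$ is constant on base classes. Peakedness therefore gives $4\gamma\E_Q\rho^2\le3\varepsilon$, so that $\E_Q\rho\le\frac12\sqrt{3\varepsilon/\gamma}$.

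Next draw distinct $u,u'$ uniformly from $X\setminus\{x_1,x_2,x_n\}$, and put
\begin{align*}
F&=(f(x_1)-f(u))(f(x_2)-f(u'))+f(u)(f(u')-f(x_n)),\\
F_0&=(f(x_1)-z)(f(x_2)-z)+z(z-f(x_n)).
\end{align*}
Our assumption gives $\E F\le3\varepsilon$. Both terms of $F_0$ are non-negative. For $f=f_j$ with $2\le j\le n-1$, the first term is $1$ if $z=0$ and the second is $1$ if $z=1$. Thus $\E F_0\ge\gamma$. Finally, $F_0-F\le4$, and $F=F_0$ unless $f(u)\ne z$ or $f(u')\ne z$. Given $f$, this event has probability at most $2n\rho/(n-3)\le3\rho$. Altogether,
\[
\gamma\le3\varepsilon+12\,\E_Q\rho\le\Bigl(\tfrac3{200}+6\sqrt{\tfrac3{200}}\Bigr)\gamma<\gamma,
\]
which is impossible.
\end{proof}

\begin{theorem}[Free lunch on a budget]\label{th:budget}
Let $n\ge200/\gamma^3+3$. There is a free lunch for $P$ under every budgeted success measure that is not a function of the first evaluation alone.
\end{theorem}
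\begin{proof}
By \eqref{eq:reduce} we may take $Y=\{0,1\}$. Let $k$ be the last position on which $\Phi$ depends, so that $2\le k\le n-1$. There is a $w$ of length $k-1$ such that the prefixes $w0$ and $w1$ give different values of $\Phi$. By duality we may assume that $w$ begins with $1$. If NFL holds, Lemma~\ref{le:test} gives
\[
\sum_fP(f)\ind{f(S)=w}(f(x)-f(x'))=0
\]
for all admissible $S,x,x'$. Fix distinct $s,x,x'$, and sum over the sequences $S$ that begin with $s$ and avoid $x,x'$. A function $f\in B_j$ contributes only if $f(s)=1$ and $f(x)\ne f(x')$. It then has exactly $j-2$ ones on the other $n-3$ points, so the number $N_j$ of sequences with $f(S)=w$ depends only on $j$. Hence
\[
\sum_{j=2}^{n-1}N_j\sum_{f\in B_j}P(f)f(s)(f(x)-f(x'))=0.
\]
We have $N_j>0$ when $j-1$ is the number of ones in $w$. Weighting $B_j$ by $N_j$ and normalising gives a distribution that contradicts Lemma~\ref{le:two}.
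\end{proof}

\subsection{Free lunch under monotone measures}

For monotone measures we can say how large the free lunch is. Let $r_x$ probe $x$ and then continue by random search. For a success measure, define
\begin{align*}
G_1&=\max_xM^P(r_x)-\min_xM^P(r_x),\\
V&=\sum_{j=0}^np_j\max\{\Phi(R)-\Phi(R'):R,R'\in\{0,1\}^n\text{ have $j$ ones and }R[1]=R'[1]\}.
\end{align*}
Thus $G_1$ is the effect of choosing the first point. The quantity $V$ bounds the effect of all later choices, even for an optimiser that is shown the entire function. Ordinary optimisers realise a constant fraction of it.

\begin{theorem}[Size of the universal free lunch]\label{th:size}
Let $n\ge200/\gamma^3+3$. For every monotone success measure,
\[
\max\Bigl(G_1,\ \frac{\gamma^4}{402}V\Bigr)\le G(P,M)\le G_1+2V.
\]
In particular, there is a free lunch unless $\Phi$ is determined by the first entry and the number of ones.
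\end{theorem}
\begin{proof}
An optimiser that starts at $x$ performs within $V$ of $r_x$, which gives the upper bound. The bound $G_1\le G(P,M)$ is immediate. For the remaining bound, \eqref{eq:reduce} lets us take $Y=\{0,1\}$. Write $G$ for the gap. Let $V_y$ be defined like $V$, but using only vectors that begin with $y$. Then $V\le V_0+V_1$, and by duality it suffices to prove $V_1\le201G/\gamma^4$. By monotonicity,
\[
V_1=\sum_{j=2}^{n-1}p_j\bigl(\Phi(1\,0^{n-j}1^{j-1})-\Phi(1^j0^{n-j})\bigr).
\]

For $2\le j\le n-1$ let $D_j=\Phi_j(10)-\Phi_j(11)$, which is non-negative by Lemma~\ref{le:mono}. Put $Z=\sum_{j=2}^{n-1}p_jD_j$. If $Z>0$, let $Q(f)=P(f)D_j/Z$ on these classes $B_j$. The sum in Lemma~\ref{le:test} for $w=1$ and $S=(s)$ equals $-Z\,\E_Q[f(s)(f(x)-f(x'))]$. Lemma~\ref{le:two} therefore gives
\begin{equation}\label{eq:second}
G\ge\gamma^3Z/200,
\end{equation}
and this also holds if $Z=0$.

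Now let two optimisers $a$ and $b$ start at $x_1$ and switch to random search if they see $0$ there. Otherwise $a$ probes $x_2,x_3,\dots$ until it sees a $0$, while $b$ probes $x_n,x_{n-1},\dots$ until it sees another $1$. Both then continue by random search. Their expected costs on $f\in B_j$ agree unless $f(x_1)=1$ and $2\le j\le n-1$. In that case the costs have the forms $\Phi_j(1\,1^i0)$ and $\Phi_j(1\,0^{i'}1)$. By Lemma~\ref{le:mono}, the cost of $b$ minus the cost of $a$ is at least $\Phi_j(11)-\Phi_j(10)=-D_j$. On the sorted function $f_j$, the optimiser $a$ produces $1^j0^{n-j}$ and $b$ produces $1\,0^{n-j}1^{j-1}$. Since $P(f_j)\ge\gamma p_j$,
\[
G\ge M^P(b)-M^P(a)\ge\gamma V_1-Z.
\]
With \eqref{eq:second}, this gives $\gamma V_1\le(1+200/\gamma^3)G\le201G/\gamma^3$.
\end{proof}

The theorem gives the order of the gap for the standard measures. These include the best value found, studied in \cite{GO05}, which in general is not itself a success measure.

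\begin{corollary}
The following hold for all sufficiently large $X$, all $Y$ and all $2\le k\le n-1$. The required size and the implied constants depend only on the reference machine.
\begin{enumerate}
\item $G(\m,\mot)=\Theta(n)$.
\item If $M$ counts the failures among the first $k$ evaluations, then $G(\m,M)=\Theta(\min(k,n-k))$.
\item If $M(R)=-u(\max_{i\le k}R[i])$ with $u\colon Y\to\mathbb R$ non-decreasing, then $G(\m,M)=\Theta(u(\max Y)-u(\min Y))$.
\end{enumerate}
\end{corollary}
\begin{proof}
In each case the upper bound holds for the variation of $M$ among vectors with the same histogram. For $j=1$ and $j=\lfloor n/2\rfloor$, a fixed program computes the function that equals $\max Y$ on the first $j$ points and $\min Y$ elsewhere. So $p_1$ and $p_{\lfloor n/2\rfloor}$ are at least a constant $c>0$, whatever the threshold. This gives $V\ge c(n-2)$ in the first case and $V\ge c\min(k-1,n-k)$ in the second.

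In the third case we may assume $u(\min Y)=0$ and $u(\max Y)=1$. Let $\lambda_\theta$ be the increase of $u$ from the predecessor of $\theta$ to $\theta$, and let $\Phi$ indicate that the first $k$ entries are all $0$. Then $1+M(R)=\sum_\theta\lambda_\theta\Phi(R^\theta)$. The mixture $Q=\sum_\theta\lambda_\theta\m^\theta$ is $\gamma$-peaked and has $V\ge Q(B_1)\ge c$, so $G(Q,\Phi)\ge c\gamma^4/402$. Under $\Phi$, every optimiser for binary functions has the same cost as the fixed order that it follows on the zero function. Hence two fixed orders attain $G(Q,\Phi)$. A fixed order $a$ satisfies $1+M^\m(a)=\Phi^Q(a)$, and so $G(\m,M)\ge G(Q,\Phi)$.
\end{proof}

The gap compares the best optimiser with the worst. The scanning argument also compares one explicit optimiser with random search.

\begin{proposition}
Let $a$ probe $x_1,x_2,\dots$ until its first failure and then search at random, and let $r$ be random search. Let $\bar\Phi_j$ be the mean of $\Phi$ over the vectors with $j$ ones. For every monotone success measure,
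\[
M^P(r)-M^P(a)\ge\gamma\sum_jp_j\bigl(\bar\Phi_j-\Phi(1^j0^{n-j})\bigr)-\sum_{j<n}p_j\bigl(\Phi_j(0)-\bar\Phi_j\bigr).
\]
\end{proposition}
\begin{proof}
When $f^\theta=f_j$, the cost of $a$ is the least possible, $\Phi(1^j0^{n-j})$. For any other $f^\theta\in B_j$ it has the form $\Phi_j(1^i0)\le\Phi_j(0)$. Random search costs $\bar\Phi_j\le\Phi_j(0)$. Now use $P^\theta(f_j)\ge\gamma p_j$.
\end{proof}

The first sum is the advantage of knowing $f$ in advance, and the second is the price of failing on the first probe. For $\mot$ we have $\bar\Phi_j=(n+1)/(j+1)$ and $\Phi_j(0)=1+n/(j+1)$ for $1\le j<n$, so the second sum is at most $1$. Under $\m$, this optimiser therefore saves $\Omega(n)$ evaluations over random search.

\section{Limits of the Free Lunch}\label{sec:limits}

A measure that depends only on the histogram never gives a free lunch. One might hope that every other measure does, but on suitable reference machines this is false. Our first examples use a symmetrised machine, a device that Alexander and Hutter \cite{AH21} applied in reinforcement learning.

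\begin{proposition}\label{pr:sym}
There is a reference machine for which NFL holds for $\m$, on every search space, under the following measures.
\begin{enumerate}
\item For $Y=\{0,1\}$, the measure $M(R)=1-R[1]$.
\item For $|Y|=3$ with middle value $y$, and any $k\le n$, the measure that equals $0$, $\frac12$ or $1$ according as $(R[1],\dots,R[k])$ is lexicographically above, equal to or below $y^k$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\tau$ be the order-reversing bijection of $Y$. Define $U'(0p|s)=U(p|s)$. Let $U'(1p|X,Y)=\tau\circ f$ whenever $U(p|X,Y)=f\in Y^X$, and let $U'$ diverge otherwise. Then $U'$ is universal, and flipping the first bit of a program shows that $\m(f)=\m(\tau\circ f)$ for this machine. An optimiser probes the same points on $f$ and on $\tau\circ f$ up to and including the first value that $\tau$ does not fix. For either measure its costs on the two functions add up to $1$, so its performance is $\frac12$.
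\end{proof}

The first measure is monotone and budgeted, so Theorems~\ref{th:budget} and~\ref{th:size} must make an exception for the first evaluation. The second never increases when a value is exchanged with a larger, later one. Those theorems therefore do not extend unchanged from success measures to all measures on larger ranges.

The factor $2$ in Theorem~\ref{th:main} cannot be lowered either.

\begin{theorem}[Optimality of the threshold]\label{th:sharp}
For every $\varepsilon>0$ there is a reference machine with the following property. For every $Y$ and all sufficiently large $X$, there are a measure $M$ computable from the context, an integer $k\ge n/(2|Y|)$ and result vectors $R,R'$ such that
\begin{enumerate}
\item $R'$ is obtained by rearranging the last $k+1$ entries of $R$, and $M(R)\ne M(R')$;
\item any two distinct values together occur more than $(2-\varepsilon)k$ times in $R$;
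\item NFL holds under $M$ for the coin-flip form of $\m$.
\end{enumerate}
\end{theorem}

For $Y=\{0,1\}$ this shows that no larger fraction can replace one half in Corollary~\ref{co:half}. The machine accompanies each function by a bounded amount of weight on other functions, chosen to cancel its effect on every optimiser. The Appendix gives the construction.

\section{Conclusion}

The universal distribution gives each sorted function a constant share of its base class. This one property forces a free lunch under arbitrary measures that are sensitive to the order of late evaluations, in the sense of Theorem~\ref{th:main}. It also forces one under budgeted and monotone success measures as soon as the order after the first evaluation matters (Theorems~\ref{th:budget} and~\ref{th:size}). In the monotone case the gap is $\Theta(G_1+V)$.

As with the bounds in \cite{ELH14}, the constants depend on the reference machine and may be very small. They do not depend on the range, the threshold or the measure.

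Two questions remain. Theorem~\ref{th:sharp} relies on exact cancellation, and we do not know whether it holds for the complexity form, where all weights are powers of two. It would also be interesting to classify the monotone measures on three or more values, where Proposition~\ref{pr:sym} shows that further exceptions occur.

\appendix
\section*{Appendix}

To prove Theorem~\ref{th:sharp}, fix a rational $\delta\in(0,\frac14)$ with $2/(1+4\delta)>2-\varepsilon$, and a power of two $L$ with $L^\delta\ge3$. For an integer $N\ge1/\delta$, put $t=\lfloor(\frac12-\delta)N\rfloor$ and $k=N-t$. Then
\begin{equation}\label{eq:parameters}
t\ge1,\qquad k-t-1\ge\delta N,\qquad N/2\le k\le(\tfrac12+2\delta)N.
\end{equation}
Consider the subsets of an $N$-element set. For $|A|\ge t$, let $\nu_A$ be the uniform distribution on the $t$-element subsets of $A$. Put $\xi_A=(-L)^{|A|}\nu_A$ if $t\le|A|\le k$, and $\xi_A=0$ otherwise.

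\begin{lemma}[Cancellation]\label{le:cancel}
For each $A$ one can compute rational numbers $\kappa_A(A')\ge0$ such that
\[
\sum_{A'}\kappa_A(A')\le L\qquad\text{and}\qquad\xi_A+\sum_{A'}\kappa_A(A')\,\xi_{A'}=0.
\]
\end{lemma}
\begin{proof}
If $\xi_A=0$, take $\kappa_A=0$. If $t<|A|\le k$, spread weight $L$ evenly over the subsets of $A$ of size $|A|-1$. This works because $\nu_A$ is the mean of their $\nu_{A'}$.

Now let $|A|=t$. We express $\nu_A$ as a signed combination of the $\nu_{A'}$ with $|A'|=k$. Such an expression exists by the classical rank theorem for inclusion matrices \cite{Got66}, but we need a bound on its coefficients and so construct it directly. For $0\le i\le t$, let $\eta_i$ be the mean of $\nu_{A'}$ over the $k$-element sets with $|A'\cap A|=i$. These sets exist because $t\le k=N-t$. For $0\le j\le t$,
\[
\sum_T\eta_i(T)\binom{|T\cap A|}{j}=\binom ij\binom tj\Big/\binom kj.
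\]
By Lagrange interpolation, the numbers $\sigma_i=(-1)^{t-i}\binom ki\binom{k-i-1}{t-i}$ satisfy $\sum_{i=0}^t\sigma_iq(i)=q(k)$ for all polynomials $q$ of degree at most $t$. Hence $\eta=\sum_i\sigma_i\eta_i$ satisfies
\[
\sum_T\eta(T)\binom{|T\cap A|}{j}=\binom tj\qquad(0\le j\le t).
\]
Since $\eta(T)$ depends only on $|T\cap A|$, this triangular system determines $\eta$. The point mass $\nu_A$ solves it, so $\eta=\nu_A$. Moreover $\sum_i|\sigma_i|\le\sum_i\binom ki2^{k-i}\le3^N$.

It follows that $-\xi_A=\sum_{|A'|=k}c_{A'}\xi_{A'}$ with $\sum|c_{A'}|\le L^{t-k}3^N$. Keep the terms with $c_{A'}\ge0$. In the others, substitute $-\xi_{A'}=\sum_{A''}\kappa_{A'}(A'')\xi_{A''}$ from the previous case. All coefficients are now non-negative, and by \eqref{eq:parameters} their sum is at most $L^{t-k+1}3^N\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
\emph{The machine.}
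For $f\in Y^X$, let $X_f=f^{-1}(\{0,1\})$ and $A_f=f^{-1}(1)$. For $A\subseteq X_f$, let $f[A]$ equal $1$ on $A$, equal $0$ on $X_f\setminus A$, and agree with $f$ elsewhere. If $|X_f|\ge1/\delta$, let $\kappa_f$ be the weights given by Lemma~\ref{le:cancel} for the subset $A_f$ of $X_f$. Otherwise let $\kappa_f=0$.

Write $2L=2^e$ and set $U'(0^ep|s)=U(p|s)$, which makes $U'$ universal. If its first input bit is $1$, then $U'$ runs $U$ on the following bits. If the condition encodes a context and $U$ returns a function $f$ on it, then $U'$ reads further bits as coin flips and outputs $f[A]$ with probability $\kappa_f(A)/L$. These probabilities are rational, so rejection sampling realises them exactly. In all other cases $U'$ diverges. With $\mu$ denoting the coin-flip weights of $U$, those of $U'$ are
\begin{equation}\label{eq:mixture}
\frac1{2L}\sum_f\mu(f)\Bigl(\mathbf 1_f+\sum_{A\subseteq X_f}\kappa_f(A)\,\mathbf 1_{f[A]}\Bigr),
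\end{equation}
where $\mathbf 1_f$ is the unit mass at $f$.

\emph{The measure.}
Let $N=\lfloor n/(|Y|-1)\rfloor$, and take $n$ so large that $N\ge\max(1/\delta,n/|Y|)$. Let $t,k$ be as above. Then $k\ge n/(2|Y|)$. Let $v$ be the lexicographically first sequence of length $n-N$ over $Y\setminus\{0,1\}$ that contains each of these values at least $N$ times. If $|Y|=2$, then $v$ is empty. Define
\[
M(R)=(-L)^j\Big/\binom jt
\]
if $R$ consists of $v1^t$ followed by $k$ entries from $\{0,1\}$, and the total number $j$ of ones in $R$ is at most $k$. Let $M(R)=0$ otherwise.

The vectors $R=v1^t0^k$ and $R'=v1^{t-1}0^k1$ differ by a rearrangement of the last $k+1$ entries, and $M(R)\ne0=M(R')$. Any two values together occur at least $N$ times in $R$, and $N>(2-\varepsilon)k$ by \eqref{eq:parameters}. This proves the first two claims.

\emph{All optimisers tie.}
Fix an optimiser $a$. When it receives the answers $v1^t$, it probes a certain sequence $S$ of length $n-N$ and then a certain set $T$ of $t$ points. Its result vector begins with $v1^t$ exactly when $f(S)=v$ and $T\subseteq A_f$. Therefore
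\[
M(R(a,f))=\begin{cases}\xi_{A_f}(T)&\text{if }f(S)=v\text{ and }X_f=X\setminus S,\\0&\text{otherwise,}\end{cases}
\]
where $\xi$ refers to the $N$-element set $X\setminus S$. The condition in the first line is unchanged when $f$ is replaced with $f[A]$. By Lemma~\ref{le:cancel}, each bracket in \eqref{eq:mixture} thus contributes zero to the performance. Hence $M^\m(a)=0$ for every $a$, and NFL holds.
\end{proof}

\end{document}
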